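\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\Bell}{\boldsymbol\ell}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mby}{\mathbf{y}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbu}{\mathbf{u}}
\newcommand{\mbv}{\mathbf{v}}
\newcommand{\mba}{\mathbf{a}}
\newcommand{\mbb}{\mathbf{b}}
\newcommand{\Dr}{\mathsf{DrNet}}
\newcommand{\Ds}{\mathsf{DsNet}}
\newcommand{\Dmr}{\mathsf{DmrNet}}
\newcommand{\Mx}{\mathsf{MaxNet}}

\title{From Deep to Shallow by Exact Penalties:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of An, Boussaid, Bennamoun and Hu which expresses a deep rectifier net as a maximum of shallow ones. With its stated sizes the theorem is false, already for a net with four hidden units, so it cannot be proved at full strength. We derive a corrected theorem from a single Lipschitz inequality: a net with $L$ hidden units, $l_m$ of them in the last layer, is the maximum of $2^{L-l_m}$ nets with one hidden layer of width $L$. If the shallow nets may have different hidden weights, this recovers or improves all the sizes originally claimed whenever the layer widths are equal or non-decreasing. If they must share one hidden layer, the same argument gives a larger width, which is exactly optimal for nets with two hidden layers. The proof extends to nets with full skip connections, where the shared width it gives is exactly optimal at every depth.
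\end{abstract}

\section{Introduction}

A natural way to measure what depth contributes to a neural net is to remove it and count the cost. For rectifier nets, \citet{an2017} proposed to do so by allowing a maximum at the output. Write $\Dr(m,\Bell)$ for the functions computed with $m$ hidden layers of widths $\Bell=[l_1,\dots,l_m]^T$, and $\Dmr(n,m,\Bell)$ for the maxima of $n$ such functions with common hidden layers. We call these $n$ functions the \emph{branches}. The main result of that paper, its Theorem 1, asserts for all $m\geq2$ that
\begin{align}
\Dr(m,\Bell)&\subset\Dmr(2^{l_m},m-1,\hat\Bell),\tag{A}\\
\Dr(m,\Bell)&\subset\Dmr(2^{N},1,L),\tag{B}
\end{align}
where
\[
\hat\Bell=[l_1,\dots,l_{m-2},l_{m-1}+l_m]^T,\qquad
L=\sum_{i=1}^m l_i,\qquad N=\sum_{i=2}^m(i-1)l_i .
\]
Common hidden layers are part of their definition of a max-rectifier net. Their abstract and their inductive proof of (B) also suggest a \emph{weak reading}, in which each branch has its own hidden weights. We treat both readings. Under either one, (A) and (B) fail for $\Bell=[3,1]^T$. What we prove is therefore a corrected theorem, and we state where it implies the original claims.

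This paper makes three contributions: {\bf i)} a short proof of the weak reading of (A) and (B) with the widths unchanged and the exponents $l_m$ and $N$ replaced by $l_{m-1}$ and $L-l_m$, together with a version for common hidden layers; {\bf ii)} counterexamples which refute the original sizes and show that the corrected ones are sharp, or nearly so, for two hidden layers; and {\bf iii)} an extension of the same proof to arbitrary skip connections, and hence to residual nets.

{\bf Notations.} Bold letters are vectors and $\mathbf 1$ is the all-ones vector. The rectifier $\sigma(t)=\max(0,t)$ acts on vectors entrywise. We write $[p]=\{1,\dots,p\}$ and $\|\mbu\|_1=\sum_i|u_i|$. The set $\mathcal D_p$ consists of the $2^p$ diagonal $p\times p$ matrices with entries in $\{0,1\}$. All widths are positive integers.

{\bf Organization.} Section 2 reviews earlier work and locates the error in the original argument. Section 3 treats plain nets: the whole proof of the corrected theorem is in Sections 3.1--3.3, and the counterexample is in Section 3.4. Section 4 adds skip connections, Section 5 compares the claimed and corrected sizes, and Section 6 concludes.

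\section{Related Work}

\citet{an2017} remove the last hidden layer in two stages. They make its output coefficients non-negative (their Lemma 3), and then expand a non-negative combination of $p$ rectifiers as a maximum of $2^p$ terms (their Lemma 2). The first stage rests on the identity
\[
\sigma\big(W\sigma(\mbz)+\mbb\big)+\sigma\big(-W\sigma(-\mbz)+\mbb\big)=\sigma(\mbb)+\sigma(W\mbz+\mbb).
\]
This holds for scalar $\mbz$, but can fail when $\mbz$ has entries of both signs. For $W=[1,1]$, $\mbb=0$ and $\mbz=[1,-1]^T$ it reads $1=0$. Our Lemma \ref{penalty} extends their expansion to every Lipschitz function, so the first stage is not needed.

Flattening a net by listing its activation patterns is a known idea, and two such constructions are the closest to ours. \citet{kumar2019} place in a first layer the pre-activations arising from all patterns of the preceding layers. They obtain a net with two hidden layers which agrees with the given one away from the boundaries of its linear regions. Our common hidden layer is essentially their first layer. \citet{villani2023} obtain an exact net with three hidden layers by giving wrong patterns an infinite penalty. Under a maximum, a finite penalty is enough. This is an instance of the exact penalty principle of Eremin and Zangwill (see \citealp{burke1991}) in the Lipschitz form of \citet{clarke1983}, and the same inequality underlies the extension formula of \citet{mcshane1934}.

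Other results reduce depth without giving the widths in (A) and (B). A continuous piecewise linear function can be made convex by adding rectifiers along the hyperplanes that extend its concave breakpoints (see \citealp{zalgaller2000,brandenburg2025}). This already shows that it is a maximum of shallow nets of some size. \citet{brunck2026}, and concurrently \citet{zimmermann2026} among others, proved the much deeper fact that two hidden layers suffice with no maximum at the output.

Our counterexample adapts the observation of \citet{pan2016} that a sublevel set of a sum of $p$ rectifiers can have $2^p-1$ facets. None of the results above is assumed in our proofs.

\section{Transformations of Plain Rectifier Nets}

Consider an input $\mby_0=\mbx\in\mathbb R^{l_0}$ and the net
\begin{equation}\label{model}
\mbz_i=W_i\mby_{i-1}+\mbb_i,\quad \mby_i=\sigma(\mbz_i)\in\mathbb R^{l_i}\quad(i\in[m]),\qquad
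f(\mbx)=c+\sum_{i=0}^m\mba_i^T\mby_i .
\end{equation}
This is model (4) of \citet{an2017}, to which their theorem refers. Note that the output may read the input and every hidden layer.

Let $W$ collect the hidden parameters $(W_i,\mbb_i)$. Let $\Dr(m,\Bell;W)$ be the set of functions \eqref{model} with $W$ fixed, and $\Dr(m,\Bell)$ the union of these sets. A function $\max_{j\in[n]}f_j$ belongs to
\begin{itemize}
\item $\Dmr(n,m,\Bell)$ if all the $f_j$ lie in $\Dr(m,\Bell;W)$ for one and the same $W$;
\item $\Mx(n,m,\Bell)$ if all the $f_j$ lie in $\Dr(m,\Bell)$.
\end{itemize}
The weak reading of (A) and (B) has $\Mx$ in place of $\Dmr$. The corrected theorem covers both classes.

\begin{thm}\label{main}
Let $m\geq2$ and $K=L-l_m$. Then the following hold.
\begin{enumerate}
\item[i)] One hidden layer can be removed:
\[
\Dr(m,\Bell)\subset\Mx(2^{l_{m-1}},m-1,\hat\Bell)\cap\Dmr(2^{l_{m-1}},m-1,\Bell^*),
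\]
where $\Bell^*=[l_1,\dots,l_{m-2},\,l_{m-1}+(2^{l_{m-1}}-1)l_m]^T$.
\item[ii)] All hidden layers but one can be removed:
\[
\Dr(m,\Bell)\subset\Mx(2^K,1,L)\cap\Dmr(2^K,1,L^*),
\]
where $L^*=\sum_{i=1}^m l_i\prod_{1\leq j<i}(2^{l_j}-1)$.
\end{enumerate}
\end{thm}

Branches may be repeated, so the weak reading of (A) follows whenever $l_{m-1}\leq l_m$. The weak reading of (B) follows whenever $K\leq N$, that is, whenever
\begin{equation}\label{range}
l_1\leq l_m+\sum_{i=3}^m(i-2)l_i .
\end{equation}
Both conditions hold for equal or non-decreasing widths. The next theorem shows that the original claims cannot be kept in general.

\begin{thm}\label{lower}
Let $m\geq2$, $l_0\geq l_1$ and $R=l_1+(2^{l_1}-1)(L-l_1)$. There is an $f\in\Dr(m,\Bell)$ such that, for all $n$ and $w$,
\begin{enumerate}
\item[i)] $f\in\Dmr(n,1,w)$ implies $w\geq R$;
\item[ii)] $f\in\Mx(n,1,w)$ implies $nw\geq R$.
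\end{enumerate}
\end{thm}

If $l_0\geq l_1\geq2$, then $R>L$. Thus (B) with a common hidden layer fails at every depth, however many branches are allowed. For $\Bell=[3,1]^T$, both (A) and (B) promise two branches of width four, whereas $R=10>2\cdot4$. So both fail in the weak reading too.

Theorem \ref{main} is proved in Section 3.3 from the inequality of Section 3.1 and the substitution of Section 3.2. Theorem \ref{lower} is proved independently in Section 3.4.

\subsection{One Fundamental Tool}

We guess which rectifiers of a layer are active. A wrong guess can only lower their outputs, so the size of the error is a linear expression in $\mbz$ and $\sigma(\mbz)$, and can be subtracted as a penalty.

\begin{lem}\label{penalty}
Let $F:\mathbb R^p\to\mathbb R$ satisfy $|F(\mbu)-F(\mbv)|\leq\lambda\|\mbu-\mbv\|_1$ for all $\mbu,\mbv$. Then, for every $\mbz\in\mathbb R^p$,
\[
F(\sigma(\mbz))=\max_{D\in\mathcal D_p}\Big\{F(D\mbz)-\lambda\mathbf 1^T\big(\sigma(\mbz)-D\mbz\big)\Big\}.
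\]
\end{lem}

\begin{pf}
The vector $\sigma(\mbz)-D\mbz$ has non-negative entries, so their sum is $\|\sigma(\mbz)-D\mbz\|_1$. Hence no term exceeds $F(\sigma(\mbz))$. The matrix $D$ which selects the positive entries of $\mbz$ gives equality.
\end{pf}

\subsection{Depth Reduction}

\begin{lem}\label{reduce}
For $m\geq2$, each $f\in\Dr(m,\Bell;W)$ is the maximum of $2^{l_{m-1}}$ functions in $\Dr(m-1,\hat\Bell)$. These functions all lie in $\Dr(m-1,\Bell^*;W^*)$, where $W^*$ depends only on $W$.
\end{lem}

\begin{pf}
Write $f=g+F(\sigma(\mbz_{m-1}))$, where $g=c+\sum_{i=0}^{m-1}\mba_i^T\mby_i$ and $F(\mbu)=\mba_m^T\sigma(W_m\mbu+\mbb_m)$. Since $\sigma$ is $1$-Lipschitz, Lemma \ref{penalty} applies with $\lambda=\max_k\sum_j|(\mba_m)_j(W_m)_{jk}|$. It gives $f=\max_{D\in\mathcal D_{l_{m-1}}}f_D$, where
\begin{equation}\label{branch}
f_D=g+\mba_m^T\sigma(W_mD\mbz_{m-1}+\mbb_m)-\lambda\mathbf 1^T(\mby_{m-1}-D\mbz_{m-1}).
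\end{equation}
Now $\mbz_{m-1}$ is affine in $\mby_{m-2}$. Therefore the $l_m$ rectifiers in the middle term can be appended to layer $m-1$, and the other two terms are affine in $\mby_0,\dots,\mby_{m-1}$. Thus $f_D\in\Dr(m-1,\hat\Bell)$.

To obtain $W^*$, append these $l_m$ rectifiers for all $D\neq0$ at once. For $D=0$ they are constants and need no units.
\end{pf}

\subsection{Proof of Theorem \ref{main}}

Part i) is Lemma \ref{reduce}. For part ii), apply the lemma to every branch, merging layer $i+1$ into layer $i$ for $i=m-1,\dots,1$ in turn. Layer $i$ still has width $l_i$ when its turn comes. So this step multiplies the number of branches by $2^{l_i}$ and changes the width $w$ of the last layer to $l_i+w$. Starting from $w=l_m$, we end with $2^K$ branches of width $L$.

If $W^*$ is used at each step, the branches keep common hidden layers, because $W^*$ depends only on $W$. Each step then changes $w$ to $l_i+(2^{l_i}-1)w$, and we end with width $L^*$.\hfill$\Box$

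\subsection{Proof of Theorem \ref{lower}}

A maximum cannot create a concave bend, so each such bend must come from a hidden unit. To make this precise, let $h$ be a non-constant affine function. Call the hyperplane $H=\{h=0\}$ a \emph{ridge} of $f$ if $f+\sigma(h)$ is concave on some open ball meeting $H$. In particular:
\begin{quote}
$(*)$ If $-f$ is a sum of convex functions, and one of them equals $\sigma(h)$ near a point of $H$, then $H$ is a ridge of $f$.
\end{quote}

\begin{lem}\label{ridge}
If $f$ has $r$ distinct ridges, then $f\in\Dmr(n,1,w)$ implies $w\geq r$, and $f\in\Mx(n,1,w)$ implies $nw\geq r$.
\end{lem}

\begin{pf}
The zero sets of the non-constant pre-activations of the branches form a family $\mathcal H$ of at most $w$, respectively $nw$, hyperplanes. Suppose that a ridge $H=\{h=0\}$, with ball $B$, is not in $\mathcal H$. Finitely many hyperplanes other than $H$ cannot cover $B\cap H$, so some $\mbx\in B\cap H$ lies on no member of $\mathcal H$. Near $\mbx$ every branch is affine, so $f$ is convex there. Then $\sigma(h)=(f+\sigma(h))-f$ is concave near $\mbx$. This is impossible, as $h(\mbx)=0$ and $h$ is not constant.
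\end{pf}

It remains to find a function with $R$ ridges. Put $q=L-l_1$ and
\[
s(\mbx)=\sum_{i=1}^{l_1}\sigma(x_i),\qquad f=-s-\sum_{k=1}^{q}\sigma(s-k).
\]
To see that $f\in\Dr(m,\Bell)$, let the first layer compute the $\sigma(x_i)$, and number the remaining units $1,\dots,q$ layer by layer. Unit $k$ can output $\sigma(s-k)$. In the second layer this is immediate. In a later layer it reads a unit $j<k$ of the preceding layer and uses $\sigma(\sigma(s-j)-(k-j))=\sigma(s-k)$.

All the functions $\sigma(x_i)$ and $\sigma(s-k)$ are convex. By $(*)$, the $l_1$ hyperplanes $\{x_i=0\}$ are ridges. Next take $k\in[q]$ and a non-empty $I\subset[l_1]$. Consider the point with $x_i=k/|I|$ for $i\in I$ and all other coordinates $-1$. Near it, $\sigma(s-k)=\sigma(\sum_{i\in I}x_i-k)$, so $\{\sum_{i\in I}x_i=k\}$ is a ridge as well. These $l_1+(2^{l_1}-1)q=R$ hyperplanes are distinct, and Lemma \ref{ridge} finishes the proof.\hfill$\Box$

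\section{Transformations of Rectifier Nets with Skip Connections}

Consider now the model \eqref{model} with
\[
\mbz_i=\mbb_i+\sum_{j=0}^{i-1}W_{i,j}\mby_j ,
\]
and denote the resulting class by $\Ds(m,\Bell)$. It contains the residual nets of \citet{an2017}. Their results for these architectures also need correction. For $m=2$, their Theorems 6 and 7 on residual nets imply (A). For $\Bell=[4,1]^T$, their Theorem 5 on full skip connections promises two branches of width six, whereas Theorem \ref{lower} gives $R=19>2\cdot 6$. The following theorem replaces all three.

\begin{thm}\label{skip}
Let $m\geq2$, $K=L-l_m$ and $L^\sharp=\sum_{i=1}^m l_i\,2^{l_1+\dots+l_{i-1}}$. Then the following hold.
\begin{enumerate}
\item[i)] Each $f\in\Ds(m,\Bell)$ is a maximum of $2^{l_{m-1}}$ functions in $\Ds(m-1,\hat\Bell)$.
\item[ii)] $\Ds(m,\Bell)\subset\Mx(2^K,1,L)\cap\Dmr(2^K,1,L^\sharp)$.
\item[iii)] If $l_0\geq L$, there is an $f\in\Ds(m,\Bell)$ for which $f\in\Dmr(n,1,w)$ implies $w\geq L^\sharp$, and $f\in\Mx(n,1,L)$ implies $n\geq(l_m/L)2^K$.
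\end{enumerate}
\end{thm}

\begin{pf}
In the proof of Lemma \ref{reduce}, replace $W_m$ by $W_{m,m-1}$ and $\mbb_m$ by $\mbb_m+\sum_{j=0}^{m-2}W_{m,j}\mby_j$. The constant $\lambda$ does not depend on this vector, so applying Lemma \ref{penalty} at each $\mbx$ again gives $f=\max_Df_D$. The pre-activations in the middle term of \eqref{branch} are affine in $\mby_0,\dots,\mby_{m-2}$, so these units can be appended to layer $m-1$. This proves i). Part ii) follows as in Section 3.3. The only change is that the units for $D=0$ need not be constant, so the common width changes from $w$ to $l_i+2^{l_i}w$ at each step.

For iii), give each hidden unit $u$ its own input coordinate $x_u$. Let $E(u)$ be the set of hidden units in the layers before that of $u$, and define
\[
z_u=x_u+\sum_{v\in E(u)}\sigma(z_v),\qquad f=-\sum_u\sigma(z_u).
\]
By induction on the layer, every $\sigma(z_u)$ is convex. Fix $u$ and a subset $I\subset E(u)$. Solving for the inputs layer by layer, we find a point at which $z_u=0$, $z_v=1$ for $v\in I$, and $z_v=-1$ for $v\in E(u)\setminus I$. Near this point, $z_u$ equals a linear form $h_{u,I}$ whose coefficients are positive on $I\cup\{u\}$ and zero elsewhere. By $(*)$, $\{h_{u,I}=0\}$ is a ridge.

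The support $I\cup\{u\}$ determines $u$, its unique deepest member, and hence also $I$. So $f$ has at least $\sum_u2^{|E(u)|}=L^\sharp\geq l_m2^K$ distinct ridges, and Lemma \ref{ridge} applies.
\end{pf}

\section{Comparisons of the Claimed and Corrected Sizes}

To compare the bounds, assume first that every layer has width $l$. All statements of failure or optimality below refer to a sufficiently large input dimension.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & branches & width of each branch & common width\\
\hline
Plain nets, claim (B) & $2^{m(m-1)l/2}$ & $ml$ & $ml$ (false for $l\geq2$)\\
Plain nets, Theorem \ref{main} & $2^{(m-1)l}$ & $ml$ & $l\sum_{i=0}^{m-1}(2^l-1)^i$\\
Skip connections, Theorem \ref{skip} & $2^{(m-1)l}$ & $ml$ & $l\sum_{i=0}^{m-1}2^{il}$\\
\hline
\end{tabular}
\end{center}

Three observations follow. 1) The exponent in the number of branches is linear in the depth, where (B) has a quadratic one. 2) With separate hidden weights, plain and residual nets obey the same bounds, so the doubly exponential number of branches that \citet{an2017} assign to residual nets is never needed. 3) With full skip connections, the common width is exactly optimal, and the number of branches of width $ml$ is optimal up to a factor $m$.

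For two hidden layers of arbitrary widths we have $R=L^*$. The optimal common width is therefore exactly $l_1+(2^{l_1}-1)l_2$, and the original theorem holds for $m=2$ precisely when $l_1=1$. This is the case in which the identity quoted in Section 2 is valid. The weak reading holds for $m=2$ when $l_1\leq l_2$. It fails when $r=l_1-l_2\geq2$, because then
\[
2^{l_2}L=2^{l_2}(2l_2+r)\leq 2^{l_2}l_2(2+r)\leq l_22^{l_1}<l_22^{l_1}+r=R .
\]
We do not decide the weak reading for $l_1=l_2+1$, and we do not claim that Theorem \ref{main} is optimal for plain nets with $m\geq3$.

\section{Conclusion}

In this paper, we have shown that the deep-to-shallow theorem of \citet{an2017} is false with its stated sizes, and have proved a corrected form. The correction is to enumerate the activation patterns of the second-to-last hidden layer, where the original enumerates those of the last. One Lipschitz inequality then removes a layer, whatever the signs of the weights and whatever skip connections are present.

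\end{document}
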